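# A lower bound theorem for polytope neural networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Sums and maxima of support functions correspond to Minkowski sums and convex hulls, so the layers of a neural network give rise to a hierarchy of polytopes. Valerdi [10] studied this hierarchy in its own right, and we keep the notation of that paper.

**Definition 1.** *Let $\Delta(0)$ consist of the one-point polytopes. For $m\ge1$, let $\Delta(m)$ consist of all finite Minkowski sums*

$$\sum_i \operatorname{conv}\{A_i,B_i\},\qquad A_i,B_i\in\Delta(m-1).$$

*The depth $d(P)$ is the least $m$ with $P\in\Delta(m)$.*

A positively homogeneous function is computed by a ReLU network with $m$ hidden layers exactly when it is a difference of support functions of two members of $\Delta(m)$ [9, Theorem 5.2].

Several results of [10] compare depth with the number of vertices $f_0$. The bound $d(P)\le\lceil\log_2 f_0(P)\rceil$ always holds, it is tight for simplices, and polytopes of depth 1 or 2 may have arbitrarily many vertices. We ask whether shallow polytopes *must* have many vertices.

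**Question 2.** *How few vertices can an $n$-polytope of depth at most $m$ have?*

For zonotopes, that is for $m=1$, the answer is $2^n$, as it is for all polytopes without triangular faces [5]. For $m\ge2$ the question does not seem to have been considered. The obstacle to a direct induction is that a convex hull can swallow most vertices of its arguments.

Earlier lower bounds on depth use other information. A clique of size $p$ in the graph of $P$ forces $d(P)\ge\lceil\log_2p\rceil$ [10, Theorem 14, due to Santos]. Bakaev, Brunck and Yehudayoff [3] bounded the depth of polytopes near a simplex. Bakaev and Yehudayoff [4] proved that the Minkowski measure of asymmetry is at most $2^m-1$ on $\Delta(m)$, which is the closest structural result to ours. Much of this work grew out of the following conjecture.

**Conjecture 3** (Hertrich et al. [9], in the form given in [10])**.** *If $S$ is an $n$-simplex and $d(P)<\lceil\log_2(n+1)\rceil$, then $S+P$ has depth $\lceil\log_2(n+1)\rceil$.*

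It is false for $n=4$ [2], and in every dimension one can choose $P$ with $P,\,S+P\in\Delta(2)$ [6].

We answer Question 2 exactly for all $n$ and $m$. If $n+1=q\,2^{m-1}+s$ with $q\ge1$ and $0\le s<2^{m-1}$, the minimum is

$$2^{q-1}\,(2^{m-1}+s),$$

and a join of cubes attains it. Thus having few vertices already forces large depth. The proof rests on a structure theorem, obtained from the Borsuk–Ulam theorem: *every polytope of depth $m\ge1$ has two opposite faces whose codimensions add up to at most $2^m$*. For $m=1$ these are parallel facets of a zonotope. We also show that every $n$-polytope with generic facet normals has depth at least $\lceil\log_2(n+1)\rceil$, and that Conjecture 3 is true in general position.

## 2 Basic properties

We use the following known facts freely.

**Proposition 4** ([10, Propositions 4, 6, 7 and Theorem 12])**.** *We have $d(P+Q)\le\max\{d(P),d(Q)\}$ and $d(\operatorname{conv}\{P,Q\})\le\max\{d(P),d(Q)\}+1$. Nonempty faces and affine images of $P$ have depth at most $d(P)$. An $n$-simplex has depth $\lceil\log_2(n+1)\rceil$.*

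For a polytope $X\subset\mathbb R^n$, let $\operatorname{lin}X$ be the linear space parallel to its affine hull, and let $X^u$ be the face maximizing $\langle u,\cdot\rangle$. Write $\mu_X(u)$ for the midpoint and $\omega_X(u)$ for the length of the interval $\langle u,X\rangle$. Both functions are continuous; $\mu_X$ is odd and $\omega_X$ is even.

Unfolding Definition 1 represents $P\in\Delta(m)$ by a finite rooted tree with two alternating kinds of nodes.

- A *sum* is either a leaf, which is a point, or the Minkowski sum of its children $g_1,\dots,g_k$, which are gates listed in a fixed order.
- A *gate* $g$ is the convex hull of its two children $A_g,B_g$, which are sums.

The root is the sum $P$, and every path from the root to a leaf meets at most $m$ gates. We use the same symbol for a node and its polytope, although different nodes may carry equal polytopes.

Fix such a tree and let $\Gamma$ be its set of gates. For each $g\in\Gamma$ choose a vector $c_g=a_g-b_g$ with $a_g\in A_g$ and $b_g\in B_g$. For $I\subset\Gamma$ put $\operatorname{rk}I=\dim\operatorname{span}\{c_g: g\in I\}$.

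**Proposition 5.** *For every node $X$, the space $\operatorname{lin}X$ is spanned by the vectors $c_g$ with $g$ in the subtree rooted at $X$.*

*Proof.* Use induction from the leaves, together with $\operatorname{lin}\sum_i g_i=\sum_i\operatorname{lin}g_i$ and $\operatorname{lin}g=\operatorname{lin}A_g+\operatorname{lin}B_g+\mathbb Rc_g$. $\square$

Next we give a condition under which a node is visible from two opposite directions.

**Proposition 6.** *Let $X$ be a node and $u\in\mathbb R^n$. Suppose that at every gate strictly above $X$, the child $A$ leading to $X$ and the other child $B$ satisfy*

$$\mu_A(u)=\mu_B(u),\qquad \omega_A(u)\ge\omega_B(u).$$

*Then $P^u$ contains a translate of $X^u$, and $P^{-u}$ contains a translate of $X^{-u}$.*

*Proof.* At such a gate $g$ the interval $\langle u,B\rangle$ lies in $\langle u,A\rangle$, so $A^{\pm u}\subset g^{\pm u}$. At a sum we have $(\sum_i g_i)^{\pm u}=\sum_i g_i^{\pm u}$. Apply these two facts along the path from $X$ to the root. $\square$

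The equations $\mu_A(u)=\mu_B(u)$ are odd, but there may be far more than $n-1$ of them. We will therefore switch them on gradually, visiting the children of a sum in order and the wider child of a gate first.

Fix $\varepsilon>0$, write $[x]=\min\{1,\max\{0,x\}\}$, and set

$$\theta_g(u)=\left[\frac12+\frac{\omega_{B_g}(u)-\omega_{A_g}(u)}{2\varepsilon}\right].$$

Define the *progress* $t_X:\mathbb R^n\to[0,1]$ of each node from the root down. At the root, $t_P(u)=[\,\|u\|\,]$. For a sum $X$ with children $g_1,\dots,g_k$, and for a gate $g$, put

$$t_{g_i}=[\,k\,t_X-i+1\,],\qquad t_{A_g}=[\,3t_g-\theta_g\,],\qquad t_{B_g}=[\,3t_g-1+\theta_g\,].$$

All these functions are continuous and even. The sets of *finished* and *pending* gates are

$$I(u)=\{g\in\Gamma: t_g(u)=1\},\qquad J(u)=\{g\in\Gamma: 0<t_g(u)<1\}.$$

**Proposition 7.** *The following statements hold at every $u$.*

*(a) If a node has progress $0$, or progress $1$, then so do all its descendants. If $t_g\ge2/3$, both children of $g$ have progress $1$.*

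*(b) $|J(u)|\le2^m-1$.*

*(c) Let $A,B$ be the children of a gate, in either order. If $\omega_A\ge\omega_B+\varepsilon$ and $t_B>0$, then $t_A=1$.*

*(d) $I(u)=\Gamma$ if $\|u\|\ge1$, and $I(u)=\emptyset$ if $\|u\|<\delta$, where $\delta>0$ does not depend on $\varepsilon$.*

*Proof.* Part (a) is immediate from the formulas and $0\le\theta_g\le1$.

The child $g_i$ of a sum $X$ is pending only if $i-1<k\,t_X<i$, so every sum has at most one pending child. By (a), all gates above a pending gate are pending. Hence the pending gates form a binary tree with at most $m$ levels, which gives (b).

Under the width hypothesis in (c), $\theta_g$ is $0$ or $1$, and in both cases $t_A=[3t_g]$ and $t_B=[3t_g-1]$. This gives (c).

The first half of (d) follows from (a). For the second, passing to a child multiplies progress by at most $k$ at a sum with $k$ children, and by at most $3$ at a gate. So $t_X(u)\le C\|u\|$ for a constant $C$ depending only on the tree. $\square$

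## 3 Main results

We first collect all the equations into one map $y:\mathbb R^n\to\mathbb R^\Gamma$. With $\beta_g=[3t_g-2]$, let

$$y_g(u)=\big(t_g(u)-\beta_g(u)\big)\big(\mu_{A_g}(u)-\mu_{B_g}(u)\big)+\beta_g(u)\,\langle c_g,u\rangle .$$

This map is continuous and odd. Moreover,

$$y_g(u)=0\ \text{ if } t_g(u)=0,\qquad y_g(u)=\langle c_g,u\rangle\ \text{ if } t_g(u)=1. \tag{1}$$

**Lemma 8.** *Suppose that $y(u)=0$. Then:*

*(a) $\omega_X(u)=0$ for every node with $t_X(u)=1$;*

*(b) if $A,B$ are the children of a gate, in either order, and $t_A(u)>0$, then $\mu_A(u)=\mu_B(u)$ and $\omega_A(u)>\omega_B(u)-\varepsilon$.*

*Proof.* (a) Every gate $g$ in the subtree of $X$ is finished, so $\langle c_g,u\rangle=0$ by (1). Proposition 5 shows that $u$ is orthogonal to $\operatorname{lin}X$.

(b) Let $g$ be the gate. By Proposition 7(a), $t_g(u)>0$. If $\beta_g(u)>0$, then both children have progress $1$, and (a) gives $\langle c_g,u\rangle=\mu_{A_g}(u)-\mu_{B_g}(u)$. So, whether or not $\beta_g(u)$ vanishes,

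$$0=y_g(u)=t_g(u)\big(\mu_{A_g}(u)-\mu_{B_g}(u)\big),$$

and the midpoints agree. If $\omega_B(u)\ge\omega_A(u)+\varepsilon$, then Proposition 7(c) gives $t_B(u)=1$. By (a) we get $\omega_B(u)=0$, a contradiction. $\square$

We can now prove the structure theorem.

**Theorem 9.** *Let $P\subset\mathbb R^n$ be an $n$-polytope in $\Delta(m)$, with $n,m\ge1$. There is a direction $v\ne0$ such that the faces $F=P^v$ and $G=P^{-v}$ satisfy*

$$\dim(\operatorname{lin}F\cap\operatorname{lin}G)\ge n-2^m+1\qquad\text{and}\qquad \dim F+\dim G\ge2n-2^m .$$

*Proof.* Put $w=2^m-1$. We first find $u\neq0$ with

$$\dim(\operatorname{lin}P^u\cap\operatorname{lin}P^{-u})\ge n-w. \tag{2}$$

Any $u\neq0$ works if $n\le w$, so assume $n>w$. We use the Borsuk–Ulam theorem in the following form [7, §4]: if $\Omega\subset\mathbb R^n$ is bounded, open, symmetric and contains $0$, then every continuous odd map $\partial\Omega\to\mathbb R^{n-1}$ has a zero.

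*Step 1: the domain.* Fix $\varepsilon>0$ and define

$$\rho(u)=\operatorname{rk}I(u)+|J(u)|,\qquad D=\{u\in\mathbb R^n:\rho(u)\le n-1\}.$$

By continuity of the progress functions, every $u'$ close enough to $u$ satisfies

$$I(u')\subset I(u),\qquad J(u')\supset J(u)\cup\big(I(u)\setminus I(u')\big). \tag{3}$$

The last union is disjoint, and deleting one gate lowers the rank by at most one. Hence $\rho(u')\ge\rho(u)$, so $D$ is closed. It is symmetric because $\rho$ is even.

For $\|u\|<\delta$, Proposition 7 gives $\rho(u)\le w\le n-1$. For $\|u\|\ge1$ we have $\rho(u)=\operatorname{rk}\Gamma=n$, by Proposition 5. Thus the Borsuk–Ulam theorem applies to $\Omega=\operatorname{int}D$, and $\delta\le\|u\|\le1$ on $\partial\Omega$.

A point $u\in\partial\Omega$ is not interior to $D$, so there are points $u'$ arbitrarily close to it with $\rho(u')\ge n$. By (3) and Proposition 7(b),

$$\operatorname{rk}I(u)\ge\operatorname{rk}I(u')\ge n-w\qquad\text{for all }u\in\partial\Omega. \tag{4}$$

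*Step 2: a zero of $y$.* For disjoint $I,J\subset\Gamma$, let $W(I,J)$ be the space of all $z\in\mathbb R^\Gamma$ that vanish outside $I\cup J$ and satisfy $(z_g)_{g\in I}=(\langle c_g,x\rangle)_{g\in I}$ for some $x\in\mathbb R^n$. Its dimension is $\operatorname{rk}I+|J|$.

By (1), $y(u)\in W(I(u),J(u))$. Hence $y(D)$ lies in a finite union of linear subspaces of dimension at most $n-1$. A generic linear map $M:\mathbb R^\Gamma\to\mathbb R^{n-1}$ is injective on each of them. The odd map $M\circ y$ has a zero $u_\varepsilon\in\partial\Omega\subset D$, and injectivity gives $y(u_\varepsilon)=0$.

*Step 3: the limit.* Choose a sequence $\varepsilon\to0$ along which $u_\varepsilon$ converges to some $u$ and the set of gates finished at $u_\varepsilon$ is a constant set $I$. Then $\|u\|\ge\delta$, and $\operatorname{rk}I\ge n-w$ by (4).

Let $g\in I$. By Proposition 7(a), every node above $g$ has positive progress at each $u_\varepsilon$. Passing to the limit in Lemma 8, we find that $\omega_g(u)=0$ and that $X=g$ satisfies the hypothesis of Proposition 6. Since $g^u=g^{-u}=g$, both $P^u$ and $P^{-u}$ contain a translate of $g$. Therefore $c_g\in\operatorname{lin}P^u\cap\operatorname{lin}P^{-u}$ for every $g\in I$, which proves (2).

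*Step 4: enlarging the faces.* The proper face $(P-P)^u=P^u-P^{-u}$ of $P-P=P+(-P)$ lies in a facet $(P-P)^v$. A difference $x-x'$ of points of $P$ belongs to this facet exactly when $x\in P^v$ and $x'\in P^{-v}$. Hence $P^u\subset F=P^v$ and $P^{-u}\subset G=P^{-v}$, and the first inequality follows from (2). As $F-G$ is a facet,

$$\dim F+\dim G=(n-1)+\dim(\operatorname{lin}F\cap\operatorname{lin}G)\ge2n-2^m.\qquad\square$$

The two faces are disjoint and again lie in $\Delta(m)$. This allows an induction on the dimension, which answers Question 2.

**Theorem 10.** *Let $m\ge1$ and $r=2^{m-1}$. The least number of vertices of an $n$-polytope of depth at most $m$ is*

$$\nu_m(n)=\begin{cases} n+1 & \text{if } n+1<r,\\[2pt] 2^{q-1}(r+s) & \text{if } n+1=qr+s\ \text{ with integers } q\ge1,\ 0\le s<r.\end{cases}$$

*It is attained by a join of at most $r$ cubes.*

*Proof.* Let $\varphi:[0,\infty)\to\mathbb R$ interpolate linearly between the values $\varphi(0)=0$ and $\varphi(qr)=2^{q-1}r$ for $q=1,2,\dots$. Then $\nu_m(n)=\varphi(n+1)$. The successive slopes of $\varphi$ are $1,1,2,4,\dots$, so it is convex and strictly increasing. Also, $\varphi(x)=x$ for $x\le2r$, and $\varphi(x)=2\varphi(x-r)$ for $x\ge2r$.

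We prove $f_0(P)\ge\varphi(n+1)$ by induction on $n$. For $n+1\le2r$ this only says $f_0(P)\ge n+1$. For larger $n$, identify the affine hull of $P$ with $\mathbb R^n$ and take $F,G$ from Theorem 9. They are disjoint proper faces of depth at most $m$. Therefore

$$\begin{aligned} f_0(P)&\ge\varphi(\dim F+1)+\varphi(\dim G+1)\\ &\ge2\varphi\Big(\frac{\dim F+\dim G}{2}+1\Big)\ \ge\ 2\varphi(n+1-r)\ =\ \varphi(n+1).\end{aligned} \tag{5}$$

Conversely, a join of at most $r$ cubes of dimensions $a_i\ge0$ has dimension $\sum_i(a_i+1)-1$ and has $\sum_i2^{a_i}$ vertices. Cubes lie in $\Delta(1)$, and $m-1$ rounds of pairwise convex hulls combine them, so the join lies in $\Delta(m)$. If $n+1<r$, take $n+1$ points. Otherwise take $r-s$ cubes of dimension $q-1$ and $s$ cubes of dimension $q$. $\square$

For example, at depth 2 the minima in dimensions $3,4,5,6,7,8$ are $4,6,8,12,16,24$. Equality in (5) for the joins also shows that Theorem 9 is sharp for every $n\ge2^m-1$.

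**Corollary 11.** *Every $n$-polytope $P$ with $p$ vertices, $n\ge1$, satisfies*

$$d(P)\ \ge\ \log_2(n+1)-\log_2\log_2\frac{3p}{n+1}.$$

*Proof.* Let $m=d(P)$, $r=2^{m-1}$ and $x=(n+1)/r$. The claim is equivalent to $2^{x/2}\le3p/(n+1)$, which is clear for $x\le2$. For $x>2$, the piecewise linear function $\varphi$ lies above the exponential that it interpolates, so $p\ge r\,2^{x-1}$. Using $x\le\frac32\,2^{x/2}$, we obtain $p/(n+1)\ge2^{x-1}/x\ge2^{x/2}/3$. $\square$

Combining this with $d(P)\le\lceil\log_2p\rceil$, *all* $n$-polytopes with $O(n)$ vertices have depth $\log_2n+O(1)$. Likewise, all those with polynomially many vertices have depth $\Theta(\log n)$.

The centrally symmetric case also has an exact answer.

**Corollary 12.** *For $n,m\ge1$, the least number of vertices of a centrally symmetric $n$-polytope in $\Delta(m)$ is $2\nu_m(n-1)$.*

*Proof.* For the lower bound, apply Theorem 10 to two opposite facets. For the upper bound, let $a_i$ be the dimensions of the cubes in the join attaining $\nu_m(n-1)$. Place the cubes $[-1,1]^{a_i+1}$ in complementary coordinate subspaces of $\mathbb R^n$. Their convex hull is centrally symmetric, lies in $\Delta(m)$, and has $2\sum_i2^{a_i}$ vertices. $\square$

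We turn from vertices to facets. Theorem 9 restricts their directions.

**Corollary 13.** *Let $P\subset\mathbb R^n$ be an $n$-polytope of depth $m\ge1$. Some nonempty set of at most $2^m$ outer facet normals of $P$ has a vanishing positive combination. In particular, if any $n$ facet normals are linearly independent, then $d(P)\ge\lceil\log_2(n+1)\rceil$.*

*Proof.* Take $v,F,G$ from Theorem 9. The normal cone of $F$ has dimension $n-\dim F$. By Carathéodory's theorem, $v$ is a positive combination of at most $n-\dim F$ facet normals. Likewise, $-v$ is a positive combination of at most $n-\dim G$ of them. Add the two expressions. Under the independence hypothesis, such a relation needs at least $n+1$ normals, so $2^m\ge n+1$. $\square$

Thus an arbitrarily small generic tilt of the facets of the $n$-cube raises its depth from $1$ to at least $\lceil\log_2(n+1)\rceil$. The resulting polytope has a bipartite graph and is almost centrally symmetric, so neither the clique bound nor the bound of [4] detects this growth.

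The least number of facets is much easier to find than that of vertices, since it follows from [4].

**Proposition 14.** *For $n,m\ge1$, the least number of facets of an $n$-polytope in $\Delta(m)$ is $n+\lceil n/(2^m-1)\rceil$.*

*Proof.* Put $w=2^m-1$. A product of $\lceil n/w\rceil$ simplices of dimension at most $w$ attains the stated value. The lower bound is trivial for $n\le w$. For $n>w$, [4, Theorem 8] gives a point $z\in P$ with $-(P-z)\subset w(P-z)$.

Write the facet inequalities as $\ell_i\ge0$ for $i=1,\dots,f$, with $\ell_i$ affine and scaled so that $\ell_i(P)=[0,1]$. The inclusion yields $1-\ell_i(z)\le w\,\ell_i(z)$, that is, $\ell_i(z)\ge1/(w+1)$. At least $n$ of the $\ell_i$ vanish at each vertex, so $\sum_i\ell_i\le f-n$ on $P$. Hence $f/(w+1)\le f-n$, which rearranges to $f-n\ge n/w$. $\square$

Finally, we return to Conjecture 3. Fix an $n$-simplex $S\subset\mathbb R^n$, and call the difference of two distinct vertices of $S$ an *edge vector*. The next lemma combines our midpoint equations with the halving argument of Freyer and Valerdi [10, Theorem 12].

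**Lemma 15.** *Let $k\ge1$. Suppose that $Q\in\Delta(k)$ has a face positively homothetic to a face of $S$ with $2^k$ vertices. Then there are $2^k-1$ continuous odd functions on $\mathbb R^n$ such that, at each common zero $u$, the space $\operatorname{lin}Q^u\cap\operatorname{lin}Q^{-u}$ contains an edge vector.*

*Proof.* Write $Q$ as in Definition 1. The given face is a sum of faces of the summands, and simplices are indecomposable [8, §15.1]. So some summand $R=\operatorname{conv}\{A,B\}$, with $A,B\in\Delta(k-1)$, has a face $T$ positively homothetic to it. As $Q^{\pm u}$ contains a translate of $R^{\pm u}$, it suffices to treat $R$. If $k=1$, then $R$ is a segment parallel to an edge vector $e$, and we take the function $\langle e,u\rangle$.

Let $k\ge2$. Each vertex of $T$ lies in $A$ or in $B$. Those lying in $A$ span a face of $R$ contained in $A$, hence a face of $A$. By Proposition 4 there are at most $2^{k-1}$ of them, and the same holds for $B$. So both numbers equal $2^{k-1}$, and by induction the lemma applies to $A$ and to $B$.

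Take their functions together with $\mu_A-\mu_B$, which makes $2^k-1$ in total. At a common zero $u$ we may assume $\omega_A(u)\ge\omega_B(u)$. Then $A^{\pm u}\subset R^{\pm u}$, so the edge vector provided by $A$ works for $R$. $\square$

We say that $S$ is in *general position* with respect to a polytope $P\subset\mathbb R^n$ if $L\cap\operatorname{lin}G=\{0\}$ whenever $L$ is spanned by edge vectors, $G$ is a face of $P$, and $\dim L+\dim G\le n$. For a given $P$, this holds whenever the tuple of vertices of $S$ avoids finitely many proper algebraic sets.

**Theorem 16.** *If $S$ is in general position with respect to $P$, then $d(S+P)\ge\lceil\log_2(n+1)\rceil$. Hence, for every $P\subset\mathbb R^n$, Conjecture 3 holds for almost all $n$-simplices $S\subset\mathbb R^n$.*

*Proof.* For every $u\ne0$ we have

$$\dim S^u+\dim P^u\le n-1. \tag{6}$$

Otherwise $P^u$ would have a face $G$ with $\dim S^u+\dim G=n$, and $u$ would be orthogonal to $\operatorname{lin}S^u\oplus\operatorname{lin}G=\mathbb R^n$. By (6), every facet of $S$ has a translate that is a facet of $S+P$.

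Suppose that $m=d(S+P)$ satisfies $2^m\le n$. Then $m\ge1$, and a facet of $S$ contains a face with $2^m$ vertices. Lemma 15 and the Borsuk–Ulam theorem give $u\ne0$ and an edge vector $e=s-s'$ parallel to both $(S+P)^u$ and $(S+P)^{-u}$.

Write $e=a+b$ with $a\in\operatorname{lin}S^u$ and $b\in\operatorname{lin}P^u$. Then $b$ lies in $(\operatorname{lin}S^u+\mathbb Re)\cap\operatorname{lin}P^u$, which is $\{0\}$ by (6) and general position. So $e\in\operatorname{lin}S^u$, and affine independence of the vertices of $S$ forces $s,s'\in S^u$. The same argument gives $s,s'\in S^{-u}$, which is impossible because these faces are disjoint.

This proves the lower bound. The upper bound in Conjecture 3 follows from Proposition 4. $\square$

If $n$ is not a power of two, the facets found from (6) already give this bound. The topological step is what settles the critical dimensions $n=2^m$, including $n=4$, where the conjecture first fails.

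## 4 Concluding remarks

Depth enters the proof of Theorem 9 only through the number of pending gates. For input convex neural networks of depth $k$, one child of every gate is a point [1], so the pending gates form a path and there are at most $k$ of them. Theorem 9 and Corollary 13 then hold with $k+1$ in place of $2^m$. In that model, every $n$-polytope with generic facet normals therefore needs depth at least $n$. For the simplex this was proved in [1].

Theorem 10 and Proposition 14 settle the two ends of the $f$-vector, with joins of cubes extremal for vertices and products of simplices extremal for facets. We have not determined the minima of the intermediate face numbers on $\Delta(m)$, nor classified the polytopes with exactly $\nu_m(n)$ vertices.
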